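\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Pos}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{What Symmetry Is Worth in PAC-Bayesian Learning}
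\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a model over a symmetry group never increases its PAC-Bayesian complexity, even when the group is non-compact and the data are not invariant in distribution. This does not say how much is saved. We answer that question in a teacher--student setting with $d$ Gaussian patches of large dimension $c$, typical filters, an arbitrary Lipschitz convolutional teacher to which all patches matter equally, and an arbitrary distribution of poses. Take any prior without weight sharing that has a narrow first layer or bounded Sobolev norm, and average it over $m$ input-dependent poses. To explain a fraction $v$ of the variance, a posterior then needs a KL divergence of at least about $v\,dc/(2m)$. The dependence on $m$ and the constant are sharp. Weight sharing needs only $O(c)$, whatever the pose distribution. For a single pose, which includes canonicalization, the lower bound holds without any regularity of the prior and extends to the sample complexity of gradient descent. Hence the gain from averaging is limited by the number of poses evaluated, while weight sharing gains the full factor $d$ on every such task.
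\end{abstract}

\section{Introduction}

Models that respect the symmetries of a task usually need less data than models that do not. The standard explanation is an averaging argument. If the group is compact and the input distribution is invariant, averaging a predictor over the group lowers its risk and the KL term of its PAC-Bayesian bound \cite{lyle,elesedy}. Beck and Ochs \cite{beck} removed both hypotheses. They average over the poses in which an object actually occurs, and show that neither the risk nor the KL divergence increases.

Two questions remain. (i) These inequalities need not be strict, so they do not say how large the gain is. (ii) Averaging, frames, canonicalization and weight sharing all produce exactly invariant predictors. Are they equally good? Both questions matter most for non-invariant data. If every object occurs in a single pose, the operator of Beck and Ochs does nothing on the data. Yet equivariant networks can still do better on data sets that are close to this extreme \cite{lawrence}.

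We answer both questions for nonlinear students and teachers. An input consists of $d$ Gaussian patches in $\R^c$, moved by a group element that may depend on them in any way. The label is an invariant Lipschitz function of a few filter responses per patch. The student starts from a prior $P$ without weight sharing and symmetrizes it with an averaging operator $\Q$. Our main result, Theorem~\ref{thm:main}, is that for large $c$ and typical filters every posterior $\rho$ satisfies
\begin{equation}\label{eq:intro}
\text{explained variance}\;\le\;\frac{2\iota\lambda}{c}\,\KL(\Q_*\rho\,\|\,\Q_*P)+\eps .
\end{equation}
Here $\iota$ is the largest influence of one patch on the teacher. It is at most $1/d$ whenever the symmetry permutes the patches transitively. The \emph{load} $\lambda$ is the largest expected number of evaluated poses that cover one position. The prior may have any depth, provided that it is narrow or smooth in the sense of Definition~\ref{def:unshared}.

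A Gaussian linear model attains \eqref{eq:intro}, including the constant $2$, as the explained variance tends to zero. So if each object occurs in $m$ equally likely poses, the operator of Beck and Ochs gains a factor of order at most $m$, and this is attained. Canonicalization has load at most one and leaves a complexity of order at least $dc$, although it makes the model exactly invariant. Weight sharing brings the complexity down to $O(c)$ for every pose distribution. When a single pose is evaluated, Theorem~\ref{thm:one} proves \eqref{eq:intro} for all priors without weight sharing, as soon as $c\gtrsim\log|G|$ for a finite group $G$. It also gives the corresponding lower bound on the number of training examples.

\subsection{Related Work}

The data-processing argument for symmetrized priors is due to Lyle et al.\ \cite{lyle}, and its extension to non-compact groups and non-invariant data to Beck and Ochs \cite{beck}. The size of the gain from full group averaging is known for linear models \cite{elesedy} and kernel methods \cite{mei,bietti,tj23} under invariant distributions. Shao et al.\ \cite{shao} study worst-case PAC learning with invariant labels. Lawrence et al.\ \cite{lawrence} measure the non-invariance of benchmark data and analyze its effect on ridge regression.

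Frames \cite{puny}, weighted frames \cite{dym} and canonicalization \cite{kaba} enforce invariance with few evaluations of a network. Canonicalization is compared with group averaging in \cite{tj25,sverdlov}. Tahmasebi and Weber \cite{tw} bound the number of group elements needed to approximate the average of a given model. We ask how the best achievable KL term depends on that number when the prior and the posterior are free.

Lower bounds based on the rotation invariance of a learning algorithm go back to Ng \cite{ng}. Li et al.\ \cite{li}, Wang and Wu \cite{wang} and Lahoti et al.\ \cite{lahoti} use this idea to separate convolutional networks from locally or fully connected ones. These are the closest results to Theorem~\ref{thm:one}. Each concerns a specially designed task with a fixed input distribution, and none allows the student to canonicalize or average. Abbe and Boix-Adser\`a \cite{abbe} treat general targets and bound noisy gradient descent in terms of its steps and precision. To our knowledge, no earlier bound on the KL term or the sample size holds for all teachers, pose distributions and frames in a nonlinear model.

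Several of our tools are borrowed. That transitivity prevents reconstruction from sparse observations was shown by Galicza and Pete \cite{galicza}, and Lemma~\ref{lem:cov} is a Gaussian form of their spectral argument. Lemma~\ref{lem:reg} is an entropy-increment argument as in Tao \cite{tao}. Lemma~\ref{lem:mgf} uses a comparison of Haar and Gaussian matrices found in Tropp \cite{tropp}. The subspaces in Lemma~\ref{lem:reduce} are active subspaces \cite{constantine}. Comparing two conditionally independent copies is the usual replica device.

\subsection{Preliminaries and Notations}

We write $\mu[\phi]$ for an integral, $\Phi_*\mu$ for a pushforward, $I(\cdot\,;\cdot)$ for mutual information and $\Gauss$ for the standard Gaussian measure on the space at hand. The expression $\KL(\xi\mid\zeta\,\|\,\nu)$ denotes the expected divergence from $\nu$ of the conditional law of $\xi$ given $\zeta$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_*$, and $P_\Ss$ is the orthogonal projection onto a subspace $\Ss$. Spaces are standard Borel, and hypotheses are jointly measurable in their parameter and their input.

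\begin{theorem}[McAllester \cite{mcallester}]\label{thm:mca}
Fix a prior $P$ and a loss with values in $[0,1]$. With probability at least $1-\delta$ over $n$ i.i.d.\ examples, the risk $\mathcal R$ and the empirical risk $\hat{\mathcal R}$ satisfy, for all $\rho$,
\[
\rho[\mathcal R]\le\rho[\hat{\mathcal R}]+\sqrt{\frac{\KL(\rho\|P)+\log(n/\delta)+2}{2n-1}} .
\]
\end{theorem}

The bound is vacuous once the KL term exceeds $2n$. A lower bound on this term therefore limits the sample size at which the bound can be informative. We use the following standard facts.

\begin{lemma}\label{lem:kl}
Let $\mu,\nu$ be probability measures.
\begin{enumerate}
\item[(i)] (Donsker--Varadhan) $\mu[\phi]\le\KL(\mu\|\nu)+\log\nu[e^\phi]$ for $\phi\ge0$.
\item[(ii)] (Shearer; see \cite{madiman}) If $\nu$ is a countable product measure, there are $K_i\ge0$ with $\sum_iK_i\le\KL(\mu\|\nu)$ such that the marginals on every finite set $A$ satisfy $\KL(\mu_A\|\nu_A)\le\sum_{i\in A}K_i$.
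\item[(iii)] (Lifting) Every $\mu'\ll\Phi_*\nu$ equals $\Phi_*\mu$ for some $\mu$ with $\KL(\mu\|\nu)=\KL(\mu'\|\Phi_*\nu)$.
\end{enumerate}
\end{lemma}

In (ii), take the terms of the chain rule. In (iii), compose the density of $\mu'$ with $\Phi$.

\begin{lemma}[Talagrand \cite{talagrand}]\label{lem:t2}
The quadratic Wasserstein distance satisfies $W_2(\mu,\Gauss)^2\le2\KL(\mu\|\Gauss)$. Hence every $\ell$-Lipschitz vector-valued map $\Delta$ satisfies
\[
\|\Delta\|_{L^2(\mu)}\ge\|\Delta\|_{L^2(\Gauss)}-\ell\sqrt{2\KL(\mu\|\Gauss)} .
\]
\end{lemma}

By Minkowski's inequality, Lemma~\ref{lem:t2} can be applied conditionally, with the expected divergence on the right. We also note that for $a,\eta\ge0$ and $b\le1$,
\begin{equation}\label{eq:sqrt}
\sqrt a\ge\sqrt{\max(b,0)}-\eta\quad\Longrightarrow\quad a\ge b-2\eta .
\end{equation}

\section{Problem Setup}

A countable group $G$ permutes a countable set $\Pos$ of positions. An input is a finitely supported family $x=(x_i)_{i\in\Pos}$ of patches $x_i\in\R^c$, and $G$ acts by $(gx)_{gi}=x_i$. Examples are cyclic shifts and the non-compact groups of lattice translations. Fix a window $B\subset\Pos$ with $d$ elements, and let $G_B=\{g:gB=B\}$. A \emph{filter bank} is a matrix $\Xi\in\R^{r\times c}$ with orthonormal rows. Sets of filter banks are measured by the uniform probability measure.

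\begin{assumption}\label{ass:data}
The data are generated as follows.
\begin{enumerate}
\item The \emph{object} $Z$ has independent standard Gaussian patches on $B$ and vanishes elsewhere.
\item The input is $X=gZ$. The \emph{pose} $g$ is drawn from an arbitrary kernel $\kappa(Z,\cdot)$.
\item The \emph{teacher} $F\colon(\R^r)^B\to\R$ is $L$-Lipschitz and $G_B$-invariant, with mean $0$ and variance $1$ under $\Gauss$. The label $Y$ is obtained by passing $F_\Xi(Z):=F\big((\Xi Z_b)_{b\in B}\big)$ through a fixed mean-preserving noise channel.
\end{enumerate}
\end{assumption}

\begin{remark}
The quantity $F_\Xi(Z)$ is an invariant function of $X$, so the labels are symmetric in the sense of \cite{beck}. The teacher is any invariant network whose first layer applies $r$ orthonormal filters to each patch. The kernel $\kappa$ may be a point mass that depends on the object. The Poincar\'e inequality gives $L\ge1$. We put $I_Y=I(Y;Z)$. It is at most $\log2$ for two-valued labels and equals $\frac12\log(1+\sigma^{-2})$ for the linear teacher with Gaussian noise of variance $\sigma^2$.
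\end{remark}

The teacher enters our main inequality through one number.

\begin{definition}
Let $F=\sum_{k\ge1}F_k$ be the Hermite decomposition by degree. Put
\[
\Gamma=\sum_{k\ge1}\frac1k\,\Gauss\big[\nabla F_k\,\nabla F_k^{\top}\big],
\]
and let $\Gamma_b$ be the $r\times r$ diagonal block of position $b$. The \emph{influence} of $F$ is $\iota=\max_b\|\Gamma_b\|$.
\end{definition}

\begin{remark}\label{rem:iota}
The matrix $\Gamma$ is positive semidefinite with trace one. Hence $\sum_b\|\Gamma_b\|\le1$ and $\iota\ge1/(dr)$. If $G_B$ is transitive on $B$, all blocks agree, so $\iota\le1/d$ for \emph{every} teacher. The same bound holds for pooled teachers $F(s)=d^{-1/2}\sum_b\varphi(s_b)$ under any group. In general $\iota\le\max_b\Gauss[\|\nabla_bF\|^2]$.
\end{remark}

\section{Symmetry in the Hypothesis Class}

A hypothesis can be made invariant by evaluating it on transformed inputs, or by tying its weights. The next definition covers the first approach.

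\begin{definition}
A \emph{frame} is a finitely supported random probability vector $w$ on $G$, with an arbitrary joint law with $Z$. Its \emph{views} are the inputs $gZ$ with $w(g)>0$. Its averaging operator and its load are
\[
\Q f=\sum_{g}w(g)\,f(gZ),\qquad
\lambda=\max_{i\in\Pos}\ \E\,\#\{g:\ w(g)>0,\ i\in gB\}.
\]
We write $H=I(w;Z)$. If $w$ is always supported in a finite set $C\subset G$, we put $J=\bigcup_{g\in C}gB$.
\end{definition}

\begin{remark}
A frame with at most $m$ views has $\lambda\le m$. The model without symmetrization has the single view $X$. Canonicalization has a single view that depends only on the orbit. In both cases $H\le\log|G|$. Frame averaging and averaging over a finite group are also of this form. So is the operator of Beck and Ochs, $\Q_\kappa f=\E[f(X)\mid\text{orbit of }X]$, if each object occurs in finitely many poses. Its views are these poses.
\end{remark}

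We express the absence of weight sharing by a symmetry, as in \cite{lahoti}. An element $U\in O(c)^\Pos$ acts on inputs by $(Ux)_i=U_ix_i$.

\begin{definition}\label{def:unshared}
A prior is \emph{unshared} if it is the law of $h\circ U$, where $h$ is any random hypothesis and $U$ is Haar distributed on $O(c)^\Pos$ and independent of $h$.
\begin{enumerate}
\item It has \emph{width} $p$ if $h(y)$ depends only on the norm and the first $p$ coordinates of each patch $y_i$.
\item It has \emph{Sobolev norm} at most $\Lambda\ge1$ on a finite set $C\subset G$ if, almost surely,
\[
\sum_{g\in C}\E_Z\big[h(gZ)^2+\|\nabla_Z\,h(gZ)\|^2\big]\le\Lambda^2 .
\]
\end{enumerate}
A learning algorithm is \emph{unshared} if it has the following property for every $U$ and every training set $(x_j,y_j)_j$. Its output on $(Ux_j,y_j)_j$, composed with $U$, has the same law as its output on $(x_j,y_j)_j$.
\end{definition}

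\begin{remark}
Consider a fully or locally connected network with i.i.d.\ centered Gaussian weights in the first layer and any independent prior on the other layers. This prior is unshared. It has width $p$ if at most $p$ first-layer units read each position. The Sobolev condition places no limit on width or depth. Stochastic gradient descent from such an initialization is an unshared algorithm \cite{ng,li,lahoti}. An unshared prior may depend on $F$, $\kappa$, the frame and even $\Xi$.
\end{remark}

\subsection{PAC-Bayesian Complexity}

We regard $\Q f$ as a random variable, up to almost sure equality. For a prior $P$ and a posterior $\rho$, the explained variance and the KL term after symmetrization are
\[
\EV(\rho)=1-\int\E\big(\Q f-F_\Xi(Z)\big)^2\,\rho(df),\qquad
K(\rho)=\KL(\Q_*\rho\,\|\,\Q_*P).
\]
Thus $\EV$ is the amount by which the expected squared loss improves on the best constant. The \emph{complexity} at level $v\in(0,1)$ is $\inf\{K(\rho):\EV(\rho)\ge v\}$. We first record what can be achieved. Both propositions are proved in Appendix~\ref{app:upper}.

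\begin{proposition}\label{prop:shared}
Let $c\ge2r+1$ and $\eps\in(0,1)$, and put
\[
K_\eps=\frac{rc}2\log\frac{16L^2}{\eps}+r^2\log\frac{16L^2dr}{\eps}.
\]
For every teacher, filter bank and pose kernel the following holds.
\begin{enumerate}
\item[(a)] The weight-sharing prior, which is the law of $F_{\Xi'}$ for a uniform $\Xi'$, has complexity at most $K_\eps$ at level $1-\eps$.
\item[(b)] For every frame supported in a finite set $C$, some unshared prior of width $r$, independent of $\Xi$, has complexity at most $|J|K_\eps$ at level $1-\eps$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:linear}
Let $G$ act freely on $\Pos$, and let $r=1$ and $F(s)=d^{-1/2}\sum_bs_b$. Consider a frame supported in a finite set $C$, and put $1/m=\E\sum_gw(g)^2$. For every $v\in(0,1)$, some unshared Gaussian prior of width one, independent of $\Xi$, has complexity at most
\[
\frac{v}{1-v}\cdot\frac{|J|c}{2}\left(\frac1m+|C|\sqrt{\frac2{dc}}\right).
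\]
\end{proposition}

\section{Symmetry on Non-Invariant Data}

We now show that no choice of frame or architecture improves substantially on these bounds. Assumption~\ref{ass:data} is in force, and $C_0$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, and let the frame be supported in a finite set $C$. Consider either
\begin{enumerate}
\item[(a)] the unshared priors of width $p$, with $c\ge\mathrm{poly}(d,|C|,r,L,1/\eps,p,H)$; or
\item[(b)] the unshared priors of Sobolev norm at most $\Lambda$ on $C$, with $c\ge\mathrm{poly}(d,|C|,r,L,1/\eps,\Lambda)$.
\end{enumerate}
Here $\mathrm{poly}$ is a universal polynomial. Then for all $\Xi$ outside a set of measure at most $\exp(-c\eps^2/(C_0dL^2))$, all these priors and all posteriors $\rho$ satisfy
\begin{equation}\label{eq:main}
\EV(\rho)\le\frac{2\iota\lambda}{c}\,K(\rho)+\eps .
\end{equation}
In particular, the complexity at level $v$ is at least $(v-\eps)c/(2\iota\lambda)$.
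\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
In the setting of Proposition~\ref{prop:linear}, let the frame have $m$ views of equal weight, and let all positions of $J$ be covered equally often in expectation. Then $\lambda=md/|J|$ and $\iota=1/d$. For typical filters and $c\to\infty$, the least complexity of an unshared prior of any fixed width $p\ge1$ lies between
\[
(1-o(1))\;v\;\frac{|J|c}{2m}\qquad\text{and}\qquad(1+o(1))\;\frac{v}{1-v}\cdot\frac{|J|c}{2m}.
\]
So neither the dependence on $\lambda$ nor the constant $2$ can be improved.
\end{remark}

\begin{remark}
Some filter banks must be excluded. Let a finite group act on itself, with $B=\Pos=G$. A canonicalization can move the patch of largest norm to one of two positions according to the sign of $F_{\Xi_0}(Z)$. A hypothesis that reads only norms then predicts this sign at no KL cost. However, the excluded set is exponentially small. By a union bound, Theorem~\ref{thm:main} also covers a frame that is \emph{learned} from the labels, if it is selected from a fixed family of at most $\exp(c\eps^2/(2C_0dL^2))$ frames that satisfy its hypotheses.
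\end{remark}

For a single view we can drop all regularity, allow infinitely many poses, and take $c$ much smaller than $d$. We can also pass from the KL term to the number of examples. In part (b) below, the algorithm receives the view of each training and test input, and $\EV$ is averaged over the sample and the internal randomness.

\begin{theorem}\label{thm:one}
Let the frame have one view, let $\eps\in(0,1)$, and suppose that
\begin{equation}\label{eq:cond}
c\ge C_0\,r\big(r^3+L^2(H+1)\big)\eps^{-4}.
\end{equation}
\begin{enumerate}
\item[(a)] For all $\Xi$ outside a set of measure at most $\eps$, inequality \eqref{eq:main} holds for all unshared priors and all posteriors.
\item[(b)] For every unshared algorithm and every sample size $n$, and all $\Xi$ outside a set of measure at most $\eps$,
\[
\EV\le\frac{2\iota\lambda}{c}\,n\,(I_Y+\eps)+\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
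See Appendix~\ref{app:one}.
\end{proof}

Together with Remark~\ref{rem:iota} and Proposition~\ref{prop:shared}, this gives a separation on every task.

\begin{corollary}\label{cor:every}
Fix $r$, $L$ and $0<\eps<v<1$. Let a finite group $G$ act transitively on $B=\Pos$, and let \eqref{eq:cond} hold with $H=\log|G|$. Take any teacher, any pose kernel and any canonicalization, or none. For all but an $\eps$-fraction of the filter banks, the least complexity of an unshared prior at level $v$ is $\Theta(dc)$. The complexity of the weight-sharing prior is $O(c)$.
\end{corollary}

The same holds for sample sizes in the following sense. By Theorem~\ref{thm:one}(b), an unshared algorithm needs $\Omega(dc/(I_Y+\eps))$ examples. If the labels are bounded, minimizing the bound of Theorem~\ref{thm:mca} for the weight-sharing prior succeeds with $O(c)$ examples. Fully connected models can pay a further factor $d$.

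\begin{corollary}\label{cor:fcn}
Let $B=\Pos$, and replace $O(c)^\Pos$ by $O(dc)$ in Definition~\ref{def:unshared}. Then Theorem~\ref{thm:one} holds with $\|\Gamma\|/d$ in place of $\iota\lambda$ and with $d^3r^3$ in place of $r^3$ in \eqref{eq:cond}. For a pooled teacher with even $\varphi$ we have $\|\Gamma\|\le1/d$, so the complexity is at least $(v-\eps)d^2c/2$.
\end{corollary}

\subsection{Discussion of the Results}

The theorems distinguish an invariant output from a shared parameter. A canonicalized network is exactly invariant, but it must still learn the filters at every position. Averaging over $m$ views lets $m$ imprecise copies of a filter act together, and this is the most it can achieve. Weight sharing learns one copy. The pose distribution limits the load of $\Q_\kappa$, but it has no effect on the cost of weight sharing. So the operator of \cite{beck} can account for the advantage of a convolutional model only if each object already occurs in order $d$ poses. The advantage itself persists when each object occurs in one.

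The scope has limits. The patches are independent and Gaussian, the group permutes positions, and the filters are typical relative to the frame. With several views, $c$ must exceed a polynomial in the other parameters, which we have not optimized. We do not know whether Theorem~\ref{thm:main} holds for unshared priors that are neither narrow nor smooth. For several views we prove tightness only for the linear teacher, and we make no claim about sample complexity beyond PAC-Bayesian bounds.

\section{Worked Examples}

Table~\ref{tab} evaluates the bounds in two settings, with $r$, $L$ and $v$ fixed and $c$ large.

\paragraph{Finite group.} A group of order $d$ acts on itself and $B=\Pos=G$. Each object occurs in $m$ equally likely poses, which may depend on it arbitrarily. Every teacher has $\iota\le1/d$.

\paragraph{Translations.} Here $G=\Pos=\mathbb Z$ and $B=\{1,\dots,d\}$. The object is placed uniformly at one of $m$ consecutive offsets, so $|J|=m+d-1$. Canonicalization moves it back to $B$. We take a teacher with $\iota=O(1/d)$.

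\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Finite group}&\multicolumn{2}{c}{Translations}\\
Method&Load&Complexity&Load&Complexity\\
\midrule
No symmetrization&$1$&$dc$&$\min(1,d/m)$&$\max(d,m)\,c$\\
Canonicalization&$1$&$dc$&$1$&$dc$\\
Operator $\Q_\kappa$&$m$&$dc/m$&$\min(d,m)$&$\max(1,d/m)\,c$\\
Group averaging&$d$&$c$&--&--\\
Weight sharing&--&$c$&--&$c$\\
\bottomrule
\end{tabular}
\caption{Orders of the complexity. The first four rows are lower bounds for every teacher. They are attained for every teacher in the first two rows and for the linear teacher in the next two. The last row is an upper bound for every teacher.}
\label{tab}
\end{table}

\paragraph{Results.} For the linear teacher, $\Q_\kappa$ gains a factor of order $m$ in both settings. Under translations, canonicalization removes the cost of scattered positions but keeps the factor $d$. Weight sharing removes both costs.

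\section{Conclusion}

We have quantified the PAC-Bayesian gain from symmetry for nonlinear models and arbitrary pose distributions, including translations. The gain from an averaging operator is limited by its load, and this limit is sharp. Weight sharing gains the full number of patches for every teacher to which they matter equally. Correlated patches and continuous groups are the natural next cases.

\section*{Impact Statement}

The results are theoretical. They may help in choosing between weight sharing and frame averaging, and we foresee no specific societal risk.

\begin{thebibliography}{99}
\small
\bibitem{abbe} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.
\bibitem{beck} A.~Beck and P.~Ochs. Symmetries in PAC-Bayesian learning. \emph{ICML}, 2026.
\bibitem{bietti} A.~Bietti, L.~Venturi and J.~Bruna. On the sample complexity of learning under geometric stability. \emph{NeurIPS}, 2021.
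\bibitem{constantine} P.~Constantine. \emph{Active Subspaces}. SIAM, 2015.
\bibitem{davidson} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{dym} N.~Dym, H.~Lawrence and J.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem{eaton} M.~Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem{elesedy} B.~Elesedy and S.~Zaidi. Provably strict generalisation benefit for equivariant models. \emph{ICML}, 2021.
\bibitem{galicza} P.~Galicza and G.~Pete. Sparse reconstruction in spin systems I: iid spins. \emph{Israel J. Math.}, 2024.
\bibitem{kaba} S.-O.~Kaba, A.~Mondal, Y.~Zhang, Y.~Bengio and S.~Ravanbakhsh. Equivariance with learned canonicalization functions. \emph{ICML}, 2023.
\bibitem{lahoti} A.~Lahoti, S.~Karp, E.~Winston, A.~Singh and Y.~Li. Role of locality and weight sharing in image-based tasks: a sample complexity separation between CNNs, LCNs, and FCNs. \emph{ICLR}, 2024.
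\bibitem{lawrence} H.~Lawrence, E.~Hofgard, V.~Portilheiro, Y.~Chen, T.~Smidt and R.~Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.
\bibitem{li} Z.~Li, Y.~Zhang and S.~Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.
\bibitem{lyle} C.~Lyle, M.~van der Wilk, M.~Kwiatkowska, Y.~Gal and B.~Bloem-Reddy. On the benefits of invariance in neural networks. arXiv:2005.00178.
\bibitem{madiman} M.~Madiman and P.~Tetali. Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{mcallester} D.~McAllester. PAC-Bayesian stochastic model selection. \emph{Machine Learning}, 2003.
\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{mei} S.~Mei, T.~Misiakiewicz and A.~Montanari. Learning with invariances in random features and kernel models. \emph{COLT}, 2021.
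\bibitem{ng} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem{puny} O.~Puny et al. Frame averaging for invariant and equivariant network design. \emph{ICLR}, 2022.
\bibitem{shao} H.~Shao, O.~Montasser and A.~Blum. A theory of PAC learnability under transformation invariances. \emph{NeurIPS}, 2022.
\bibitem{sverdlov} Y.~Sverdlov, B.~Friedman, S.~Hordan and N.~Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008.
\bibitem{tj23} B.~Tahmasebi and S.~Jegelka. The exact sample complexity gain from invariances for kernel regression. \emph{NeurIPS}, 2023.
\bibitem{tj25} B.~Tahmasebi and S.~Jegelka. Generalization bounds for canonicalization: a comparative study with group averaging. \emph{ICLR}, 2025.
\bibitem{tw} B.~Tahmasebi and M.~Weber. Test-time symmetrization: scaling laws for model-agnostic learning under structure. arXiv:2611.24032.
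\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 2006.
\bibitem{tropp} J.~Tropp. A comparison principle for functions of a uniformly random subspace. \emph{Probab. Theory Related Fields}, 2012.
\bibitem{wang} Z.~Wang and L.~Wu. Theoretical analysis of inductive biases in deep convolutional networks. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Appendix: Two Gaussian Lemmas}

The first lemma converts the correlation of filter responses into a correlation of labels. We identify a function $u$ of Hermite degree $k$ with a symmetric $k$-tensor $T$ of the same norm. Then for every matrix $A$,
\begin{equation}\label{eq:tensor}
\Gauss\big[\langle\nabla u,A\nabla u\rangle\big]=k\,\langle T,(A\otimes I^{\otimes(k-1)})T\rangle .
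\end{equation}

\begin{lemma}\label{lem:cov}
Let $s,s'$ be jointly Gaussian standard vectors in $(\R^r)^B$ with block-diagonal cross-covariance $Q=\bigoplus_bQ_b$. Then
\[
\E F(s)F(s')\le\sum_b\|\Gamma_b\|\,\|Q_b\|_* .
\]
\end{lemma}

\begin{proof}
Let $T_k$ be the tensor of $F_k$. Mehler's formula gives $\E F(s)F(s')=\sum_k\langle T_k,Q^{\otimes k}T_k\rangle$. Put $|Q|=(Q^\top Q)^{1/2}$. The polar decomposition and Cauchy--Schwarz give
\[
\langle T_k,Q^{\otimes k}T_k\rangle\le\tfrac12\langle T_k,|Q|^{\otimes k}T_k\rangle+\tfrac12\langle T_k,|Q^\top|^{\otimes k}T_k\rangle .
\]
Since $\|Q\|\le1$, we have $|Q|^{\otimes k}\preceq|Q|\otimes I^{\otimes(k-1)}$. By \eqref{eq:tensor},
\[
\sum_k\langle T_k,|Q|^{\otimes k}T_k\rangle\le\tr(\Gamma|Q|)\le\sum_b\|\Gamma_b\|\,\|Q_b\|_* .
\]
The same bound holds for $|Q^\top|$.
\end{proof}

The second lemma gives the cost of aligning random directions with fixed subspaces.

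\begin{lemma}\label{lem:mgf}
Let $\eta\in(0,1)$ and $k\le\eta^2n$. Let $\Theta$ be a uniform $k\times n$ matrix with orthonormal rows $\theta_j$, and let $P_1,\dots,P_k$ be orthogonal projections of rank at most $N$. Then
\[
\log\E\exp\Big(\frac{(1-\eta)^3n}{2}\sum_j\|P_j\theta_j\|^2\Big)\le\frac{kN}{2}\log\frac1\eta .
\]
\end{lemma}

\begin{proof}
Write a standard Gaussian $k\times n$ matrix as $W=S\Theta$, where $S=(WW^\top)^{1/2}$ is independent of $\Theta$. Rotation invariance gives $\E S=aI$ for a scalar $a$. The expected smallest singular value of $W$ is at least $\sqrt n-\sqrt k$ \cite[Theorem II.13]{davidson}, so $a\ge(1-\eta)\sqrt n$. Since $\E[W\mid\Theta]=a\Theta$, Jensen's inequality bounds the expectation in the lemma by
\[
\E\exp\Big(\frac{1-\eta}{2}\sum_j\|P_jW_j\|^2\Big)\le\eta^{-kN/2},
\]
where $W_j$ are the rows of $W$.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:main}}\label{app:main}

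The proof has three parts. We first show that the frame depends essentially on a few directions in $\R^c$, which typical filters avoid. We then bound what a narrow model can learn about the other directions. Finally, we reduce smooth priors to narrow ones.

Put $\eta=\eps/20$. ``For large $c$'' means that $c$ exceeds a polynomial in the parameters listed in the theorem. By Lemma~\ref{lem:kl}(iii), we may assume that $\rho$ is a distribution on any parametrization of the prior, with divergence $K=K(\rho)$ from it. Put $\alpha=2\iota\lambda K/c$. Since $\EV\le1$, we may assume $\alpha<1$. Every view covers $d$ positions of $J$, so $\lambda\ge d/|J|$. With $\iota\ge1/(dr)$, this gives
\begin{equation}\label{eq:apriori}
K\le cr|J|/2 .
\end{equation}
The lemmas below also apply to nonnegative weights that sum to less than one and have load at most $\lambda$.

For a subspace $\Ss\subset\R^c$ write $Z_\Ss=(P_\Ss Z_b)_{b\in B}$. Let $M=(w,(\|Z_b\|)_{b\in B})$.

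\begin{lemma}\label{lem:reg}
Let $k\ge1$, $\delta>0$, $t=\lceil(H+d)/\delta\rceil$ and $c\ge\max(16,2tk)$. There is a subspace $\V$ of dimension at most $tk$ such that $I(M;Z_{\V+\Ss}\mid Z_\V)\le\delta$ whenever $\dim\Ss\le k$.
\end{lemma}

\begin{proof}
Let $\dim\Ss\le c/2$ and $j=c-\dim\Ss$. The information $I(\|Z_b\|;P_\Ss Z_b)$ is the differential entropy of $\chi^2_c$ minus that of $\chi^2_j$. The former is at most $\frac12\log(4\pi ec)$, because the variance is $2c$. By Stirling's inequality, the density of $\chi_j^2$ is at most $(4\pi(j-2))^{-1/2}$. Hence
\[
I(\|Z_b\|;P_\Ss Z_b)\le\frac12\log\frac{ec}{c/2-2}\le1 .
\]
Given the norms, $w$ carries at most $I(w;Z)=H$ further information about $Z_\Ss$. So $I(M;Z_\Ss)\le H+d$.

Start with $\V=0$. As long as some $\Ss$ violates the claim, replace $\V$ by $\V+\Ss$. Each step raises $I(M;Z_\V)$ by more than $\delta$, so there are fewer than $t$ steps.
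\end{proof}

Apply the lemma with $k=p|J|+r$ and $\delta=\eta^2/(8L^2)$. Call $\Xi$ \emph{good} if
\[
\|\Xi P_\V\|_\Fr^2\le u:=\frac{\eta^2}{2dL^2}.
\]
Lemma~\ref{lem:mgf} with parameter $1/2$ and Markov's inequality show that the other filter banks have measure at most $\exp(r\dim\V-cu/16)$. For large $c$ this is at most $\exp(-cu/32)$, as the theorem requires.

Fix a good $\Xi$, and let $\Xi'$ be the polar factor of $\Xi P_{\V^\perp}$. It is a filter bank with rows in $\V^\perp$. If $\sigma_j\le1$ are the singular values of $\Xi P_{\V^\perp}$, then $\sum_j(1-\sigma_j)^2\le\sum_j(1-\sigma_j^2)=\|\Xi P_\V\|_\Fr^2$. Thus $\|\Xi-\Xi'\|_\Fr^2\le2u$, and
\begin{equation}\label{eq:xi}
\|F_\Xi-F_{\Xi'}\|_{L^2}\le L\sqrt{2du}=\eta .
\end{equation}

Next we fix the first layer. Given matrices $W_i\in\R^{p\times c}$ for $i\in J$, and a set $A\subset J$, let $\Pi_A$ project onto the span of the rows of $W_iP_{\V^\perp}$, $i\in A$. Let $A_b=\{gb:w(g)>0\}$ be the set of positions at which patch $b$ is shown.

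\begin{lemma}\label{lem:fixed}
For fixed $(W_i)$, every function $\hat Y$ of $M$ and $(W_iZ_b)_{b\in B,\,i\in A_b}$ satisfies
\[
\E(\hat Y-F_\Xi(Z))^2\ge1-\iota\,\E\sum_b\|\Xi'\Pi_{A_b}\|_\Fr^2-4\eta .
\]
\end{lemma}

\begin{proof}
Let $\Ss$ be spanned by the rows of $\Xi'$ and of all $W_i$. Put $\zeta=Z_{(\V+\Ss)\cap\V^\perp}$. This is a standard Gaussian vector independent of $Z_\V$, so Lemma~\ref{lem:reg} gives
\[
\KL(\zeta\mid M,Z_\V\,\|\,\Gauss)\le\delta .
\]
Given $(M,Z_\V)$, split $\zeta$ orthogonally into $\zeta^0=(\Pi_{A_b}Z_b)_b$ and the remainder $\zeta^1$. Then $\hat Y$ is a function of $\mathcal O=(M,Z_\V,\zeta^0)$, and $F_{\Xi'}(Z)=F_{\Xi'}(\zeta^0+\zeta^1)$. Let $\zeta^2$ be a conditionally independent copy of $\zeta^1$ given $\mathcal O$, and put
\[
\Delta=F_{\Xi'}(\zeta^0+\zeta^1)-F_{\Xi'}(\zeta^0+\zeta^2).
\]
Then
\[
\E(\hat Y-F_{\Xi'}(Z))^2\ge\E\operatorname{Var}(F_{\Xi'}(Z)\mid\mathcal O)=\tfrac12\E\Delta^2 .
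\]

By the chain rule, the triple $(\zeta^0,\zeta^1,\zeta^2)$ has expected divergence at most $2\delta$ from $\Gauss$, given $(M,Z_\V)$. The map $\Delta$ is $2L$-Lipschitz in the triple. If the triple were standard Gaussian, the two families of filter responses would have cross-covariance $\bigoplus_b\Xi'\Pi_{A_b}\Xi'^\top$. Its blocks have nuclear norm $\|\Xi'\Pi_{A_b}\|_\Fr^2$. Put $q=1-\iota\,\E\sum_b\|\Xi'\Pi_{A_b}\|_\Fr^2$. Lemmas~\ref{lem:cov} and~\ref{lem:t2} give
\[
\big(\tfrac12\E\Delta^2\big)^{1/2}\ge\sqrt{\max(q,0)}-L\sqrt{8\delta}=\sqrt{\max(q,0)}-\eta .
\]
The claim follows from \eqref{eq:xi} and \eqref{eq:sqrt}.
\end{proof}

\begin{lemma}\label{lem:narrow}
For large $c$, a prior of width $p$ and a posterior of divergence at most $K$ satisfy $\EV\le\alpha+11\eta$.
\end{lemma}

\begin{proof}
Write $f=h\circ U$, and let $W_i$ be the first $p$ rows of $U_i$. For fixed $(h,U)$, the prediction $\Q f$ is of the form treated in Lemma~\ref{lem:fixed}. Under the prior, the $W_i$ are independent. Let $K_i$ be given by Lemma~\ref{lem:kl}(ii) for their posterior law, so that $\sum_iK_i\le K$.

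Fix $A\subset J$. Under the prior, the range of $\Pi_A$ is a random subspace of $\V^\perp$ with a rotation-invariant law and dimension at most $p|J|$. Given its dimension, $\|\Xi'\Pi_A\|_\Fr$ therefore has the law of $\|\Theta P_0\|_\Fr$, for a fixed projection $P_0$ and a uniform filter bank $\Theta$ in $\V^\perp$. For large $c$ we have $\dim\V^\perp\ge(1-\eta)c$ and $r\le\eta^2\dim\V^\perp$. Lemmas~\ref{lem:mgf} and~\ref{lem:kl}(i) yield
\[
\rho\big[\|\Xi'\Pi_A\|_\Fr^2\big]\le\frac{2\sum_{i\in A}K_i+rp|J|\log(1/\eta)}{(1-\eta)^4c}.
\]
A position $i$ lies in $A_b$ for at most $\#\{g:w(g)>0,\ i\in gB\}$ values of $b$. Hence
\[
\E\sum_b\sum_{i\in A_b}K_i\le\lambda K .
\]
For large $c$ we also have $drp|J|\log(1/\eta)\le\eta c$. Averaging Lemma~\ref{lem:fixed} over $\rho$ gives
\[
\EV\le(1-\eta)^{-4}(\alpha+\eta)+4\eta\le\alpha+11\eta . \qedhere
\]
\end{proof}

This proves part (a). For part (b), we show that a posterior of divergence $O(c)$ can use only a few directions of a smooth hypothesis. We need concentration on products of copies of $SO(n)$ with the Riemannian metric induced by the Frobenius norm. Their Ricci curvature is $(n-2)/4$. By the Bakry--\'Emery criterion and Herbst's argument, every centered $\ell$-Lipschitz function $\phi$ satisfies
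\begin{equation}\label{eq:conc}
\log\E e^{\theta\phi}\le\frac{\theta^2\sigma^2}{2}\quad\text{for all }\theta\in\R,\qquad\sigma^2=\frac{4\ell^2}{n-2};
\end{equation}
see \cite[Chapter 5]{meckes}. Integrating over a Gaussian $\theta$ gives $\E\exp(\phi^2/(4\sigma^2))\le\sqrt2$.

\begin{lemma}\label{lem:reduce}
Let the prior have Sobolev norm at most $\Lambda$, and let the posterior have divergence $K$ satisfying \eqref{eq:apriori}. Put $k=\lceil\Lambda^2/\eta^2\rceil$ and $p=\lceil32k\Lambda^2r|J|/\eta^2\rceil$, and suppose $c\ge2p+4$. Then there are a prior of width $p$ and a posterior $\bar\rho$ of divergence at most $K$ from it such that
\[
\sqrt{1-\EV(\rho)}\ge\sqrt{1-\EV(\bar\rho)}-2\eta .
\]
\end{lemma}

\begin{proof}
Use the Hilbert norm $\|h\|^2=\sum_{g\in C}\E h(gZ)^2$. The group $O(c)^J$ acts isometrically and preserves Hermite degrees. By Cauchy--Schwarz, $\Q$ is a contraction from this space to $L^2$. Let $h_0$ be the part of $h$ of Hermite degree at most $k$, taken on each window $gB$. Then $\|h-h_0\|\le\Lambda/\sqrt k\le\eta$.

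For $i\in J$ put
\[
\Sigma_i=\sum_{g\in C:\ i\in gB}\E\big[\nabla_ih_0\,\nabla_ih_0^\top(gZ)\big].
\]
Its trace is at most $\Lambda^2$. Composing $h$ with a rotation that depends measurably on $h$ does not change the law of $h\circ U$. So we may assume that the first $p$ coordinates span a top eigenspace of each $\Sigma_i$. On the other coordinates, $\Sigma_i\preceq(\Lambda^2/p)I$.

Let $R$ be Haar distributed on $SO(c-p)^J$, acting on those other coordinates. We parametrize the prior by $f=h\circ R\circ U$ with $h,R,U$ independent, and lift $\rho$ to these parameters. Put $\bar h=\E_R[h\circ R]$ with $R$ Haar, and $\bar f=\bar h\circ U$. The prior law of $\bar f$ has width $p$. Let $\bar\rho$ be its posterior law, whose divergence is at most $K$.

Fix $(h,U)$. Let $e=\Q\bar f-F_\Xi(Z)$, and choose a unit vector $\hat e\in L^2$ with $\langle e,\hat e\rangle=\|e\|$. Define
\[
\phi(R)=\big\langle\Q\big((h_0\circ R-\bar h_0)\circ U\big),\hat e\big\rangle ,
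\]
where $\bar h_0$ is the Haar average of $h_0\circ R$. This function has Haar mean zero. The part $h-h_0$ contributes at most $\eta$ to the norm of $f-\bar f$. Testing against $\hat e$ therefore gives
\begin{equation}\label{eq:test}
\|\Q f-F_\Xi(Z)\|\ge\|e\|-|\phi(R)|-\eta .
\end{equation}

We bound the Lipschitz constant of $\phi$. Let $A=\bigoplus_iA_i$ be skew-symmetric and supported on the last $c-p$ coordinates of each patch. The derivative of $h_0\circ e^{\tau A}R$ at $\tau=0$ is $(D_Ah_0)\circ R$, where $D_Au(y)=\langle\nabla u(y),Ay\rangle$. On a symmetric $j$-tensor $T$, the operator $D_A$ is a sum of $j$ terms, each applying $A^\top$ to one index. So $\|D_AT\|^2\le j^2\|(A^\top\otimes I^{\otimes(j-1)})T\|^2$. By \eqref{eq:tensor} and the orthogonality of different degrees,
\[
\|D_Ah_0\|^2\le k\sum_i\tr(A_i^\top\Sigma_iA_i)\le\frac{k\Lambda^2}{p}\,\|A\|_\Fr^2 .
\]
Thus $\phi$ is $\Lambda\sqrt{k/p}$-Lipschitz. Apply \eqref{eq:conc} and Lemma~\ref{lem:kl}(i) conditionally on $(h,U)$. With \eqref{eq:apriori}, we obtain
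\[
\rho[\phi^2]\le\frac{16k\Lambda^2(K+1)}{p\,(c-p-2)}\le\frac{32k\Lambda^2r|J|}{p}\le\eta^2 .
\]
Minkowski's inequality in \eqref{eq:test} completes the proof.
\end{proof}

To prove part (b), round the weights down to multiples of $\eta/(\Lambda\sqrt{|C|})$. This changes each $\Q f$ by at most $\eta$ in $L^2$ and does not increase the load. The rounded frame has $H\le|C|\log(1+\Lambda\sqrt{|C|}/\eta)$. Define the good filter banks using this frame and the value of $p$ in Lemma~\ref{lem:reduce}. Lemmas~\ref{lem:reduce} and~\ref{lem:narrow} give
\[
\sqrt{1-\EV(\rho)}\ge\sqrt{\max(1-\alpha-11\eta,0)}-3\eta .
\]
By \eqref{eq:sqrt}, $\EV(\rho)\le\alpha+17\eta\le\alpha+\eps$. \hfill$\square$

\section{Appendix: Proof of Theorem~\ref{thm:one}}\label{app:one}

Write the single view as $gZ$. Then $\lambda=\max_i\Pr(i\in gB)$ and
\begin{equation}\label{eq:H}
\KL(Z\mid g\,\|\,\Gauss)\le H .
\end{equation}
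We study several tasks at once, all observed through one unknown rotation of the patches. The next proposition uses only \eqref{eq:H}, and not the marginal law of $Z$. Put
\[
\eta=\eps/10,\qquad t=\lceil8L^2(H+1)/\eta^2\rceil,\qquad N=\lceil r^3/\eta^2\rceil .
\]
For a suitable $C_0$, condition \eqref{eq:cond} gives $tr\le\eta^2c$ and $rN\log(1/\eta)\le\eta c$.

\begin{proposition}\label{prop:replica}
Let $\gamma$ be a random element of $O(c)^\Pos$, and let $\Omega$ be side information, with $(\gamma,\Omega)$ independent of $(g,Z)$. Put $D=\KL(\gamma\mid\Omega\,\|\,\Haar)$ and $\alpha=2\iota\lambda D/(tc)$, and assume $\alpha\le1$. Let $\Xi^1,\dots,\Xi^t$ be filter banks with mutually orthogonal row spaces. Then any functions $\hat Y^a$ of $(\Omega,g,\gamma gZ)$ satisfy
\[
\frac1t\sum_{a=1}^t\E\big(\hat Y^a-F_{\Xi^a}(Z)\big)^2\ge1-\alpha-\eps .
\]
\end{proposition}

\begin{proof}
Put $\beta_b=\gamma_{gb}$ and $y_b=\beta_bZ_b$. The predictions are functions of $\mathcal O=(\Omega,g,y)$. Rotation invariance of $\Gauss$, the chain rule and \eqref{eq:H} give
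\begin{equation}\label{eq:chain}
\KL(y\mid\Omega,g\,\|\,\Gauss)+I(\beta;y\mid\Omega,g)=\KL(y\mid\Omega,g,\beta\,\|\,\Gauss)\le H .
\end{equation}
Lemma~\ref{lem:kl}(ii), applied given $\Omega$, shows that $\KL(\beta\mid\Omega,g\,\|\,\Haar)\le\lambda D$. Conditioning further on $y$ adds at most $H$, by \eqref{eq:chain}. Hence
\begin{equation}\label{eq:budget}
\sum_b\KL(\beta_b\mid\mathcal O\,\|\,\Haar)\le\lambda D+H .
\end{equation}

Let $\beta'$ be a conditionally independent copy of $\beta$ given $\mathcal O$. Then $I(\beta,\beta';y\mid\Omega,g)\le2I(\beta;y\mid\Omega,g)$, so \eqref{eq:chain} gives
\[
\KL(y\mid\Omega,g,\beta,\beta'\,\|\,\Gauss)\le2H .
\]
Define
\[
\Delta(y)=\big(F_{\Xi^a}(\beta^\top y)-F_{\Xi^a}(\beta'^\top y)\big)_{a\le t}.
\]
The average error in the proposition is at least the average conditional variance given $\mathcal O$, which is $\E\|\Delta(y)\|^2/(2t)$. Because the row spaces are orthogonal, $\Delta$ is $2L$-Lipschitz as a map into $\R^t$.

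Put $\Theta_b^a=\Xi^a\beta_b^\top$ and $\Theta_b'^a=\Xi^a\beta_b'^\top$. Suppose that $y$ is replaced by an independent standard Gaussian vector. Then the two families of responses for task $a$ have cross-covariance $\bigoplus_b\Theta_b^a(\Theta_b'^a)^\top$. Lemmas~\ref{lem:cov} and~\ref{lem:t2} and \eqref{eq:sqrt} bound the average error from below by
\begin{equation}\label{eq:lower}
1-\frac1t\sum_{a,b}\|\Gamma_b\|\;\E\big\|\Theta_b^a(\Theta_b'^a)^\top\big\|_*-2L\sqrt{8H/t}.
\end{equation}
The last term has absolute value at most $2\eta$.

It remains to bound the nuclear norms. Condition on $\mathcal O$ and drop the indices $a,b$ for a moment. The matrices $\Theta,\Theta'$ are i.i.d., and $\Sigma=\E[\Theta^\top\Theta\mid\mathcal O]$ has trace $r$. Let $P$ project onto a top $N$-dimensional eigenspace of $\Sigma$. Then
\[
\E\big[\|\Theta(I-P)\Theta'^\top\|_\Fr^2\mid\mathcal O\big]=\|(I-P)\Sigma\|_\Fr^2\le r^2/N .
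\]
We also have $\|\Theta P\Theta'^\top\|_*\le\|\Theta P\|_\Fr\|\Theta'P\|_\Fr$. Therefore
\[
\E\big[\|\Theta\Theta'^\top\|_*\mid\mathcal O\big]\le\E\big[\|\Theta P\|_\Fr^2\mid\mathcal O\big]+\sqrt{r^3/N},
\]
and the last term is at most $\eta$.

Now stack $\Theta_b^1,\dots,\Theta_b^t$. The result has $tr$ orthonormal rows, and it is uniform if $\beta_b$ is Haar distributed. The projections $P_b^a$ are fixed given $\mathcal O$. So Lemmas~\ref{lem:mgf} and~\ref{lem:kl}(i) give
\[
\sum_a\E\|\Theta_b^aP_b^a\|_\Fr^2\le\frac{2\KL(\beta_b\mid\mathcal O\,\|\,\Haar)+trN\log(1/\eta)}{(1-\eta)^3c}.
\]
Multiply by $\|\Gamma_b\|/t$ and sum over $b$. Use \eqref{eq:budget}, $\|\Gamma_b\|\le\iota$, $\sum_b\|\Gamma_b\|\le1$ and $2\iota H/(tc)\le\eta$. The middle term of \eqref{eq:lower} is then at most
\[
(1-\eta)^{-3}(\alpha+2\eta)+\eta\le\alpha+8\eta
\]
in absolute value. Since $10\eta=\eps$, the claim follows.
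\end{proof}

In both parts of the theorem we show that no $t$ filter banks with mutually orthogonal row spaces can all violate the bound. This suffices. Indeed, the rows of a Haar matrix split into $\lfloor c/r\rfloor$ uniform filter banks. So the violating set has measure at most $t/\lfloor c/r\rfloor\le2\eta^2\le\eps$.

\paragraph{Part (a).}
The set of $\Xi$ for which some prior and posterior violate \eqref{eq:main} is open, and hence measurable. Suppose that it contains mutually orthogonal $\Xi^1,\dots,\Xi^t$, with posteriors $\rho^a$. Put $K_a=K(\rho^a)$. Since $\EV\le1$, we have $2\iota\lambda K_a/c<1$.

Lift each posterior to its parameters $(h^a,U^a)$, and draw these pairs independently. Put
\[
\gamma=U^1,\qquad\Omega=(h^a,U^a\gamma^{-1})_{a\le t}.
\]
Under the product of the priors, $\gamma$ is Haar distributed and independent of $\Omega$. The chain rule therefore gives $D\le\sum_aK_a$. Each prediction $h^a(U^agZ)$ is a function of $(\Omega,\gamma gZ)$. By Proposition~\ref{prop:replica}, the average explained variance is at most $2\iota\lambda\sum_aK_a/(tc)+\eps$. This contradicts the $t$ violations.

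\paragraph{Part (b).}
We may assume $2\iota\lambda n(I_Y+\eps)/c\le1$. Take mutually orthogonal $\Xi^1,\dots,\Xi^t$ and a Haar distributed $\gamma$. Draw $n$ training pairs $(g_j,Z^{(j)})$, \emph{the same for all tasks}. For each of them, draw conditionally independent labels $Y_j^1,\dots,Y_j^t$ for the $t$ tasks. Let $\Omega$ consist of
\[
\big(g_j,\ \gamma g_jZ^{(j)},\ Y_j^1,\dots,Y_j^t\big)_{j\le n}
\]
and the random seeds of the algorithm.

Compare the law of $\Omega$ given $\gamma$ with the following reference law. The poses and seeds keep their laws, the patches on $g_jB$ are independent standard Gaussians, and the labels are independent with their marginal law. The reference law does not depend on $\gamma$. Hence
\[
D=I(\gamma;\Omega)\le n(H+tI_Y)\le nt(I_Y+\eps).
\]
Run the algorithm on the rotated training set of task $a$, and evaluate its output at $\gamma gZ$. Since the algorithm is unshared, this prediction has the same expected error as without the rotation. By Proposition~\ref{prop:replica}, not all $t$ tasks violate the bound. \hfill$\square$

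\paragraph{Proof of Corollary~\ref{cor:fcn}.}
Regard the whole view $gZ$ as one patch in $\R^{dc}$, under the trivial group. By convexity, its law has divergence at most $H$ from $\Gauss$. Since $G=G_B$, the target is $F$ applied to the $dr$ responses $(I_d\otimes\Xi)\,gZ$. The influence of the single patch is $\|\Gamma\|$, and the load is one. Mutually orthogonal banks $\Xi^a$ give mutually orthogonal banks $I_d\otimes\Xi^a$. So Proposition~\ref{prop:replica} applies with $(dr,dc)$ in place of $(r,c)$. Parts (a) and (b) follow as above, where we still split a Haar matrix of $O(c)$.

Finally, the off-diagonal blocks of $\Gamma$ for a pooled teacher come only from Hermite degree one. They vanish if $\varphi$ is even, and then $\|\Gamma\|=\iota\le1/d$. \hfill$\square$

\section{Appendix: Proofs of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
For a uniform $\Xi'$, the matrix $Q=\Xi'\Xi^\top$ has density proportional to $\det(I-QQ^\top)^{(c-2r-1)/2}$ on the unit ball of the operator norm \cite[Chapter 7]{eaton}. Put
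\[
\theta=\frac{\eps}{8L^2},\qquad a=1-\theta,\qquad\eta=\frac{\eps}{16L^2dr}\le\frac\theta2 .
\]
Let the posterior be the prior conditioned on $\|Q-aI\|\le\eta$. This event occupies a fraction $\eta^{r^2}$ of the volume of the ball. On it, $I-QQ^\top\succeq(\theta/2)I$, while the unnormalized density is at most one everywhere. So its probability is at least $\eta^{r^2}(\theta/2)^{rc/2}$, and the divergence is at most $K_\eps$.

Fix $\Xi'$ in this event, and put $s_b=\Xi Z_b$. Jointly with $s$, the responses $\Xi'Z_b$ have the law of $s_b'=Qs_b+(I-QQ^\top)^{1/2}\zeta_b$, for an independent standard Gaussian $\zeta$. Put $s''=as+\sqrt{1-a^2}\,\zeta$. Then
\[
\E(F(s)-F(s''))^2=2\sum_k(1-a^k)\|F_k\|^2\le2\theta\,\E\|\nabla F\|^2\le\eps/4 .
\]
Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|^2\le\|A-A'\|$, and $\|QQ^\top-a^2I\|\le2\eta$. Hence
\[
\E(F(s')-F(s''))^2\le L^2dr(\eta^2+2\eta)\le\eps/4 .
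\]
The two estimates give $\E(F(s)-F(s'))^2\le\eps$. Since $F_{\Xi'}$ is invariant, this proves (a).

For (b), give each position $i\in J$ its own independent $\Xi_i'$, and put $f(gz)=F((\Xi'_{gb}z_b)_b)$. This is well defined because $F$ is $G_B$-invariant. Conditioning each $\Xi_i'$ as above costs at most $|J|K_\eps$. For fixed $z$, the posterior mean of $(f(gz)-F_\Xi(z))^2$ does not depend on $g\in C$. Its Gaussian average is at most $\eps$, by the same computation with a separate matrix $Q$ for each patch. Jensen's inequality over the views and data processing for the divergence complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\xi$ be the single filter, and put $f(x)=d^{-1/2}\sum_{i\in J}\langle\theta_i,x_i\rangle$. Let the $\theta_i$ be independent Gaussians with covariance $\tau I$. Their mean is $0$ under the prior and $v\xi$ under the posterior. With $\bar X=\sum_gw(g)\,gZ$, we have
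\[
1-\EV=(1-v)^2+\frac\tau d\,\E\|\bar X\|^2,\qquad\KL=\frac{|J|v^2}{2\tau}.
\]
Choose $\tau=v(1-v)d/\E\|\bar X\|^2$. Then $\EV=v$, and the divergence equals
\[
\frac{v}{1-v}\cdot\frac{|J|}{2d}\,\E\|\bar X\|^2 .
\]
Since the action is free, $\langle gZ,g'Z\rangle-dc\,\mathbf 1_{\{g=g'\}}$ has mean zero and variance at most $2dc$. The maximum of these variables over $g,g'\in C$ therefore has expectation at most $|C|\sqrt{2dc}$. So $\E\|\bar X\|^2\le dc/m+|C|\sqrt{2dc}$, however the weights depend on $Z$. Data processing gives the claim.
\end{proof}

\end{document}
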